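# Optimal Feature Unlearning via a Random Sign

Claude

*Autonomous unpublished manuscript*

**Abstract.** Why does transporting data to a Wasserstein barycenter remove a feature without destroying any other information? Xu and Strohmer showed that the barycentric representation solves the optimal feature unlearning problem for several utilities at once, and they characterized all such solutions. Their proof inverts the Brenier maps. It therefore rests on absolute continuity of the barycenter, a substantial regularity theorem when the feature is continuous. We give a short proof that needs neither regularity nor inverse maps. If the representation lost information, comparing the data with a conditionally independent copy would give a fair sign that is independent of the feature but correlated with the data. Adding a small multiple of this sign would lower the transport cost.

## 1 Introduction

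Feature unlearning replaces data $X$ by an outcome $\hat X=f(X,Z)$ that is independent of an unwanted feature $Z$. Xu and Strohmer [12] judge the outcome by what the pair $(\hat X,Z)$ reveals about a target $Y$. We reprove their main structural result, the *unified optimal feature unlearning solution* [12, Theorem 4.3]. It says that a feasible outcome is optimal for all targets exactly when, together with $Z$, it generates the same sigma-algebra as the barycentric representation $\bar X$ does. The other theorems of [12] are bounds derived from Pinsker's inequality and are not discussed here.

**Problem statement.** The difficulty of the theorem lies in one question:

> *The variable $\bar X$ is chosen only to be close to $X$ and independent of $Z$. Why can $X$ be recovered exactly from $(\bar X,Z)$?*

### 1.1 Paper organization and contribution

- **Recovery from minimality alone.** Lemma 3.1 answers the question with one symmetry and one expansion of a square. This replaces three ingredients of the known proof: absolute continuity of the barycenter, invertibility of Brenier maps, and joint measurability of the inverses.
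- **The theorem in full.** Theorem 3.1 covers every dimension, an arbitrary feature $Z$, and all four utilities. It assumes no density bound and no compact support. Once $\bar X$ is defined, the proof uses nothing from optimal transport except the definition of $\mathcal W_2$.

**Organization.** Section 2 fixes the setting, and Section 3 contains the whole proof. The appendices give a measurability detail behind the definition of $\bar X$ and two by-products of the argument.

### 1.2 Related work

**Recovery through regularity.** The identity $\sigma(\bar X,Z)=\sigma(X,Z)$ appears in [11, proof of Lemma 5.2] and [12, Lemma 4.2]. See also Lipnick et al. [8, Lemma 2], who likewise invert the transport maps. The proof in [12] asserts, without proving it, that the barycenter is absolutely continuous. For finitely many marginals this is due to Agueh and Carlier [1] and Kim and Pass [7]. The latter also treat infinite families on compact manifolds under density bounds. The generality needed in [12] is supplied by Ma [9], whose proof uses a Hessian identity, displacement functionals, approximation by finite families, and Souslin space theory. We know of no earlier proof of the full theorem that avoids regularity of the barycenter.

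**Splitting mass.** For finitely many discrete marginals, Anderes, Borgwardt and Miller [2] proved that optimal transport out of a barycenter does not split mass. Lemma 3.1 is a statement of the same kind. When $Z$ is continuous, each marginal has weight zero, so mass must be split in all of them at once and in equal proportions. The random sign does this.

**Independent approximation.** Delbaen and Majumdar [4, 5] identify the barycenter with the law of the best $L^2$ approximation of $X$ that is independent of a given sigma-algebra. Inequality (1) below is this known fact. In [5] they perturb the minimizer by functions of itself to obtain $\mathbb E(X\mid\bar X)=\bar X$. They also use a bound of Delbaen, by which a nonzero, conditionally centered variable has a nonzero best independent approximation. Step 1 of our proof is an explicit form of that principle. Our contribution is to apply it to $\sigma(\bar X,Z)$ instead of $\sigma(Z)$, where it yields recovery.

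**Other borrowed ideas.** Symmetrization by an independent copy is classical. Conditional ranks are a standard source of independent signals, as in the quantile signals of Strack and Yang [10], and our sign is a one-bit rank. The monotonicity step and the use of indicator targets follow [12], with its four converse arguments merged into one.

### 1.3 Tools and notation

**Probability.** We write $\mathcal L(\cdot)$ for a law and $\perp$ for independence. Sigma-algebras are compared up to null sets. Conditional entropy is $H(Y\mid W)=-\mathbb E\log p(Y\mid W)$, where $p$ is the conditional density with respect to counting measure (discrete case) or Lebesgue measure (continuous case). Mutual information $I(Y;W)$ is the supremum of the Shannon mutual information between a finite $\sigma(Y)$-measurable partition and a finite $\sigma(W)$-measurable partition. This standard definition agrees with the Kullback–Leibler one [6].

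**Optimal transport.** Let $\mathcal P_2$ be the set of laws on $\mathbb R^d$ with finite second moment, and $\mathcal P_{2,ac}$ the absolutely continuous ones. The quantity $\mathcal W_2^2(\mu,\nu)$ is the infimum of $\int|x-y|^2\,d\gamma$ over couplings $\gamma$ of $\mu$ and $\nu$. For $\mu\in\mathcal P_{2,ac}$ and $\nu\in\mathcal P_2$, the optimal coupling is unique and is induced by a map, the *Brenier map* [3]. This fact serves only to define $\bar X$.

## 2 Unlearning Definitions & Justifications

We work in the setting of [12, Section 4.3 and Appendix D.1]. Let $X$ take values in $\mathbb R^d$, let $Z$ have law $\lambda$ on an arbitrary measurable space, and assume
$$P_z:=\mathcal L(X\mid Z=z)\in\mathcal P_{2,ac}.$$
We take $\mathbb E|X|^2<\infty$. This is implicit in speaking of a barycenter, since otherwise the functional $F$ below is identically infinite.

**Definition 2.1 (Admissible and feasible outcomes).** An outcome $\hat X$ is *admissible* if $\hat X=f(X,Z)$ for a measurable $\mathbb R^d$-valued map $f$. It is *feasible* if, in addition, $\hat X\perp Z$.

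**Definition 2.2 (Barycentric representation).** Let $\bar P$ minimize
$$F(\nu):=\int\mathcal W_2^2(P_z,\nu)\,d\lambda(z),\qquad \nu\in\mathcal P_2,$$
and let $T_z$ be the Brenier map from $P_z$ to $\bar P$. Set $\bar X:=T_Z(X)$.

This notation presupposes a jointly measurable version of $T_z(x)$, which Appendix A provides. Given $Z=z$, the law of $\bar X$ is $\bar P$. Hence $\bar X$ is feasible and square integrable.

We need only one further property of $\bar X$. Let $U\perp Z$ be a square-integrable random vector in $\mathbb R^d$, possibly defined on an extension of the probability space. For almost every $z$, the conditional law of $(X,U)$ given $Z=z$ couples $P_z$ with $\mathcal L(U)$. Therefore
$$\mathbb E|X-U|^2\ \ge\ F(\mathcal L(U))\ \ge\ F(\bar P)\ =\ \mathbb E|X-\bar X|^2. \tag{1}$$

## 3 Theoretical Guarantees

### 3.1 Recovery guarantee

**Lemma 3.1 (Minimal cost $\Rightarrow$ exact recovery).** $\sigma(\bar X,Z)=\sigma(X,Z)$.

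*Proof.* Put $\mathcal G:=\sigma(\bar X,Z)$. Since $\bar X$ is admissible, it suffices to show that $X$ is $\mathcal G$-measurable. Extend the probability space by drawing $X'$ from the conditional law of $X$ given $\mathcal G$, so that $X$ and $X'$ are conditionally i.i.d. given $\mathcal G$. Let $\eta\in\{-1,1\}$ be a fair coin independent of everything else.

*Step 1 (a fair sign).* Fix a coordinate $i$ and define
$$S:=\begin{cases}\operatorname{sign}(X_i-X_i'),&X_i\ne X_i',\\ \eta,&X_i=X_i'.\end{cases}$$
The swap $(X,X',\eta)\mapsto(X',X,-\eta)$ preserves the conditional law given $\mathcal G$ and turns $S$ into $-S$. Hence $S$ is a fair sign independent of $\mathcal G$, and in particular $\mathbb E[S\bar X_i]=0$. The same swap gives $\mathbb E[SX_i]=-\mathbb E[SX_i']$. Thus
$$2\,\mathbb E[S(X_i-\bar X_i)]=\mathbb E[S(X_i-X_i')]=\mathbb E|X_i-X_i'|. \tag{2}$$

*Step 2 (a competitor).* Since $S\perp(\bar X,Z)$ and $\bar X\perp Z$, the pair $(\bar X,S)$ is independent of $Z$. So is $U:=\bar X+tSe_i$, where $t>0$ and $e_i$ is the $i$th basis vector. By (1) and (2),
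$$0\ \le\ \mathbb E|X-U|^2-\mathbb E|X-\bar X|^2\ =\ t^2-t\,\mathbb E|X_i-X_i'|. \tag{3}$$
Dividing by $t$ and letting $t\downarrow0$ gives $X_i=X_i'$ almost surely. This holds for every $i$. By conditional independence,
$$X=\mathbb E(X'\mid X,\mathcal G)=\mathbb E(X'\mid\mathcal G)\quad\text{a.s.}\qquad\blacksquare$$

### 3.2 A common solution for all four utilities

The remaining step is the standard fact that more information cannot lower any of the utilities.

**Lemma 3.2 (More information $\Rightarrow$ more utility).** If $\sigma(W_1)\subset\sigma(W_2)$, then
$$I(Y;W_1)\le I(Y;W_2),\qquad \|\mathbb E(Y\mid W_1)\|_2\le\|\mathbb E(Y\mid W_2)\|_2,\qquad H(Y\mid W_1)\ge H(Y\mid W_2).$$
The first inequality holds for all $Y$, the second for $Y\in L^2$, and the third whenever both entropies are defined and finite.

*Proof.* For the first, the supremum on the right runs over more partitions. For the second, $\mathbb E(Y\mid W_1)$ is an orthogonal projection of $\mathbb E(Y\mid W_2)$. For the third, let $p_k:=p(\cdot\mid W_k)$. Both densities are determined by $W_2$, so conditioning on $W_2$ gives
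$$H(Y\mid W_1)-H(Y\mid W_2)=\mathbb E\log\frac{p_2(Y)}{p_1(Y)}=\mathbb E\,D_{\mathrm{KL}}(p_2\Vert p_1)\ge0.\qquad\blacksquare$$

**Theorem 3.1 (Xu–Strohmer [12, Theorem 4.3]).** Let $\hat X$ be admissible, and let $\tilde X$ range over the feasible outcomes. The following are equivalent.

1. $\hat X$ is feasible and $\sigma(\hat X,Z)=\sigma(\bar X,Z)$.
2. $\hat X\in\arg\min_{\tilde X}H(Y\mid\tilde X,Z)$ for every discrete $Y$ of finite entropy, and for every continuous $Y$ whose conditional differential entropies are defined and finite.
3. $\hat X\in\arg\max_{\tilde X}I(Y;\tilde X,Z)$ for every $Y$.
4. $\hat X\in\arg\max_{\tilde X}\|\mathbb P(Y\in A\mid\tilde X,Z)\|_2^2$ for every $Y$ and every measurable $A$.
5. $\hat X\in\arg\max_{\tilde X}\|\mathbb E(Y\mid\tilde X,Z)\|_2^2$ for every $Y\in L^2$.

In particular, $\bar X$ solves all four problems for all targets.

*Proof.* Assume condition 1. By Lemma 3.1, every feasible $\tilde X$ satisfies
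$$\sigma(\tilde X,Z)\subset\sigma(X,Z)=\sigma(\hat X,Z).$$
Lemma 3.2 now gives conditions 2–5. For condition 4, apply it to $\mathbf 1_{\{Y\in A\}}$.

Conversely, assume any one of conditions 2–5. Then $\hat X$ is feasible. Take $B\in\sigma(\bar X,Z)$, and put $Y:=\mathbf 1_B$, $A:=\{1\}$ and $q:=\mathbb P(B\mid\hat X,Z)$. The pair $(\bar X,Z)$ determines $Y$. So $\hat X$ falls short of the feasible competitor $\bar X$ by exactly
$$\begin{aligned}
H(Y\mid\hat X,Z)&=\mathbb E[-q\log q-(1-q)\log(1-q)]&&\text{in conditions 2 and 3},\\
\mathbb P(B)-\mathbb E[q^2]&=\mathbb E[q(1-q)]&&\text{in conditions 4 and 5}.
\end{aligned}$$
Both integrands vanish at $q\in\{0,1\}$ and are positive in between. Optimality therefore forces $q\in\{0,1\}$ almost surely. Then $\mathbb E[(\mathbf 1_B-q)^2]=\mathbb E[q(1-q)]=0$, so $B\in\sigma(\hat X,Z)$. We have shown
$$\sigma(\bar X,Z)\subset\sigma(\hat X,Z)\subset\sigma(X,Z),$$
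and the two ends coincide by Lemma 3.1. $\blacksquare$

**Remark 3.1 (On feasibility in condition 1).** The first condition in [12] leaves $\hat X\perp Z$ implicit. It must be understood there, because $\hat X=X$ always satisfies the sigma-algebra identity but is in general not feasible. Nothing is lost by making it explicit. For every admissible $\hat X$, feasible or not, the same proof shows that the identity holds exactly when $\hat X$ attains the optimal *values* in any one of conditions 2–5.

## Conclusion

The barycentric representation loses no information because any loss could be used to lower its transport cost. This follows from minimality alone, so the optimal feature unlearning theorem does not depend on the regularity theory of barycenters.

**Open problems.** This note leaves two questions.

1. **Regularity by perturbation.** Our argument bypasses absolute continuity of $\bar P$ and does not prove it. Can a similar perturbation give a short proof of the Euclidean case of [9]?
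2. **Approximate independence.** What recovery guarantees hold when the constraint $\hat X\perp Z$ is relaxed to a mutual-information penalty and the map is restricted to a model class?

## A Appendix: Supplementary material for Section 2

The statement in [12] takes for granted that $T_Z(X)$ is a random variable. We include the routine verification.

For $\mu\in\mathcal P_{2,ac}$, let $\gamma_\mu$ be the unique optimal coupling of $\mu$ and $\bar P$. Suppose $\mu_n\to\mu$ in $(\mathcal P_{2,ac},\mathcal W_2)$. The couplings $\gamma_{\mu_n}$ are tight, and every weak limit point is optimal by lower semicontinuity of the cost. Hence $\gamma_{\mu_n}\to\gamma_\mu$, and so $z\mapsto\gamma_{P_z}$ is a measurable kernel.

Let $Q_n(x)$ be the half-open dyadic cube of side $2^{-n}$ containing $x$. With $0/0:=0$, the functions
$$(z,x)\longmapsto\frac{\int_{Q_n(x)\times\mathbb R^d}y\,d\gamma_{P_z}(x',y)}{P_z(Q_n(x))}$$
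are jointly measurable. For each $z$ they converge $P_z$-almost everywhere to $T_z$, by martingale convergence. Their limit, set to zero where it does not exist, is the required version.

## B Appendix: Supplementary material for Section 3

Neither observation below is needed for Theorem 3.1.

### B.1 Approximate minimizers

Let $V\perp Z$ be square integrable, with excess cost $\Delta:=\mathbb E|X-V|^2-\inf F$. Then, for every coordinate $i$,
$$\mathbb E\big|X_i-\mathbb E(X_i\mid V,Z)\big|\le2\sqrt\Delta.$$

To see this, run the proof of Lemma 3.1 with $V$ in place of $\bar X$. Inequality (3) becomes $-\Delta\le t^2-tm$ for all $t\ge0$, where $m:=\mathbb E|X_i-X_i'|$. Taking $t=m/2$ gives $m\le2\sqrt\Delta$. Since
$$X_i-\mathbb E(X_i\mid V,Z)=\mathbb E(X_i-X_i'\mid X,V,Z),$$
Jensen's inequality finishes the proof. Here the laws $P_z$ may be singular and $V$ may be randomized.

### B.2 Other transport costs

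Let $c(x)=|x|^p$ with $1<p<\infty$, and let $X\in L^p$. Suppose a feasible $\bar X\in L^p$ minimizes $\mathbb E\,c(X-U)$ over all $U\perp Z$ in $L^p$, with extensions of the probability space allowed.

In Step 1, define $S$ by comparing $R:=\partial_ic(X-\bar X)$ with $R':=\partial_ic(X'-\bar X)$. Minimality, dominated convergence and the same swap give
$$0=\frac{d}{dt}\Big|_{t=0}\mathbb E\,c(X-\bar X-tSe_i)=-\mathbb E[SR]=-\tfrac12\,\mathbb E|R-R'|.$$
This holds for every $i$, and $\nabla c$ is injective, so $X=X'$ almost surely. Lemma 3.1 and Theorem 3.1 therefore hold for this $\bar X$ as well.
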